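# Quickest Flows Over Time by Rounding Down

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer and Skutella proved that quickest flows with bounded cost can be approximated within a factor of $1+\varepsilon$ in a condensed time-expanded network with $O(n/\varepsilon^2)$ layers. For a single commodity their solution stores no flow at intermediate nodes; for several commodities such storage is allowed. We give a short proof of both results, for linear costs without negative cycles. As in the original, an initialization independent of $\varepsilon$ is followed by $O(\log(1/\varepsilon))$ static flow computations.

The proof differs from the original in two places. Firstly, we round transit times down rather than up. The condensed network is then a relaxation, and an optimal flow over time need not be decomposed, stretched, or smoothed. Secondly, we eliminate storage by comparing node potentials at the two ends of a waiting period.

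## 1 Introduction

In a flow over time, each arc has a transit time and admits flow at a bounded rate. The quickest transshipment problem asks how soon given supplies can be delivered to given demands, possibly for several commodities and within a cost budget. Making one copy of the network per unit of time turns this into a static problem, but the number of copies may be exponential. The main theorem of Fleischer and Skutella [4] says that polynomially many copies suffice if a small relative error in the time horizon is acceptable. The purpose of this paper is to prove that theorem more simply. Numbers of statements in [4] refer to the report version.

### 1.1 Results from the Literature

**Exact algorithms and hardness.** Flows over time and time-expanded networks go back to Ford and Fulkerson [5]. Hoppe and Tardos [11] solve the single-commodity quickest transshipment problem without costs in polynomial time. Adding costs [12] or further commodities [8] makes the problem NP-hard.

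**Condensed time-expanded networks.** Fleischer and Skutella [4, Theorems 4.9 and 4.10] round transit times up to multiples of a large time step. They must then show that a good solution survives the rounding. For one commodity this takes three steps:

1. An exchange argument between a flow and its shift in time gives an optimum without storage, which is decomposed into simple paths (Theorem 4.4, Corollary 4.5).
2. The optimum is enlarged so that it serves higher demands (Lemma 4.7).
3. Its path flows are smoothed to fit the rounded transit times (Theorem 4.6, Lemma 4.8).

A second smoothing returns the computed flow to the original transit times. For several commodities, they decompose flows into possibly infinitely many paths with delays. The search for the time horizon starts from a separate constant factor approximation, based on length-bounded flows (Lemma 3.1, Theorem 3.3).

Approximation schemes have since been given for inflow-dependent transit times [9], maximum multicommodity flows without storage [6], and generalized flows [3]. The recent paper [3] still rounds up and extends the exchange argument. We know of no earlier proof of the theorem that departs from the plan above.

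**Rounding down.** Time-expanded networks with underestimated transit times serve as relaxations in the exact methods of Boland, Hewitt, Marshall, and Savelsbergh [2]; see also [16]. Approximate tests on rounded data, and a coarse search followed by a fine one, are familiar from the restricted shortest path problem [10, 13].

### 1.2 Contributions of this Paper

We prove Theorems 4.9 and 4.10 of [4] together, with the same bounds, as Theorem 3.5. Costs are linear and have no negative cycle, and storage is allowed when there are several commodities. Besides the polynomial solvability of linear programs, we use only three textbook facts on static flows.

**A relaxation with built-in slack.** Our condensed network has two step lengths. Each layer has the capacity of $\sigma$ time units, while transit times are rounded down to multiples of a slightly larger $\Delta$. Cutting any flow over time into slices of length $\sigma$ gives a static flow in this network (Lemma 3.1). This replaces the decomposition, enlargement, and smoothing of the optimum, for any number of commodities. In the other direction, we send each static path flow at a constant rate for a fixed period. Counting layers shows that the gap between $\sigma$ and $\Delta$ pays for the rounding errors (Lemma 3.2).

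**No storage.** Under strictly convex costs, the optimal flow on an arc is a monotone function of a potential difference, as in Minty's monotone networks [14]. We observe that the net inflow of a node therefore cannot fall while the node stores flow, so stored flow could never leave. This replaces the exchange argument and, like it, covers convex costs (Lemma 3.3).

**No auxiliary algorithm.** The same test, run at constant precision, initializes the search. The $(2+\varepsilon)$-approximation of [4] becomes a corollary instead of a prerequisite.

**What is retained.** Four ideas are taken from [4]: condensing time, spreading path flows over a period much longer than their rounding errors, replacing cycles by waiting, and perturbing costs to exclude cycles. We do not treat the further results of [4] on earliest arrival flows, or its refinements for acyclic networks and for instances without costs.

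## 2 Preliminaries

The network $\mathcal N=(V,A)$ has $n$ nodes, none of them isolated, and $m$ arcs. The arcs leaving and entering $v$ form the sets $\delta^+(v)$ and $\delta^-(v)$. Arc $e$ has capacity $u_e>0$, transit time $\tau_e\ge0$, and cost $c_{e,i}$ per unit of commodity $i$. No directed cycle has negative cost for any commodity; this holds in particular for nonnegative costs.

For each commodity $i$ we are given numbers $D_{v,i}$, $v\in V$, which sum to zero and are not all zero. Node $v$ has *supply* $D^+_{v,i}:=\max\{D_{v,i},0\}$ and *demand* $D^-_{v,i}:=\max\{-D_{v,i},0\}$. It is a *source*, a *sink*, or an *intermediate node* of commodity $i$ according as $D_{v,i}$ is positive, negative, or zero. All data are rational. We choose units so that capacities, costs, supplies, and demands are integers.

### 2.1 Static Flows

We call a static flow *feasible* if it meets the supplies and demands of every commodity and the total flow on each arc is within its capacity. The following facts concern a single commodity in any finite network.

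**(F1) Decomposition** [1, Chapter 3]. A flow is a sum of flows on simple source-sink paths and simple cycles. Such a decomposition, with polynomially many terms, can be found in polynomial time.

**(F2) Negative cycles** [1, Chapter 9]. For linear costs, a feasible flow has minimum cost if and only if its residual network has no simple cycle of negative cost.

**(F3) Potentials.** Let $x$ minimize $\sum_a g_a(x_a)$ over the feasible flows, where each $g_a:\mathbb R\to\mathbb R$ is convex. Then there are node potentials $\pi$ such that, for every arc $a=(p,q)$, the value $x_a$ minimizes
$$g_a(z)-\bigl(\pi(q)-\pi(p)\bigr)z$$
over all $z\ge0$ within the (possibly infinite) capacity of $a$. This is the Lagrange multiplier theorem for convex programs with linear constraints [15, Section 28].

### 2.2 Flows Over Time

A *flow over time* with horizon $T$ consists of measurable inflow rates $f_{e,i}:\mathbb R\to\mathbb R_{\ge0}$ that vanish outside $[0,T-\tau_e)$ and satisfy $\sum_i f_{e,i}(\theta)\le u_e$ for all $\theta$. Write $F_{e,i}(\theta):=\int_{-\infty}^{\theta}f_{e,i}(\xi)\,d\xi$. The *inventory*
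$$I_{v,i}(\theta):=D^+_{v,i}+\sum_{e\in\delta^-(v)}F_{e,i}(\theta-\tau_e)-\sum_{e\in\delta^+(v)}F_{e,i}(\theta)$$
must be nonnegative at all times and must equal $D^-_{v,i}$ at time $T$. The flow uses *no intermediate storage* if $I_{v,i}\equiv0$ whenever $D_{v,i}=0$. Its cost is $\sum_{e,i}c_{e,i}F_{e,i}(T)$.

This is the model of [4] under the convention of its Section 4.1 that no arc enters a source or leaves a sink.

Given a budget $C$, a *solution* is a flow over time of cost at most $C$. Let $T^*$ be the infimum of the horizons of all solutions, with storage allowed. A solution remains one when its horizon is increased.

## 3 An Approximation Scheme for Quickest Flows

Sections 3.1 and 3.2 pass from flows over time to static flows and back. Section 3.3 deals with storage. Section 3.4 assembles the algorithm and proves the main theorem.

### 3.1 Condensed Time-Expanded Networks

For a trial horizon $T>0$ and an integer $r\ge1$, let
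$$\rho:=1+\frac1r,\qquad N:=nr^2,\qquad \sigma:=\frac TN,\qquad \Delta:=\rho\,\sigma,\qquad \ell_e:=\Bigl\lfloor\frac{\tau_e}{\Delta}\Bigr\rfloor .$$
The network $G=G(T,r)$ has nodes $v_0,\dots,v_{N-1}$ for each $v\in V$, and two kinds of arcs:

- For $e=(v,w)\in A$ and $0\le j<N-\ell_e$, the *transit arc* $e_j=(v_j,w_{j+\ell_e})$ has capacity $\sigma u_e$ and the costs of $e$.
- For $v\in V$ and $0\le j<N-1$, the *holdover arc* $(v_j,v_{j+1})$ has infinite capacity and cost zero.

The supplies of $v$ are placed at $v_0$ and its demands at $v_{N-1}$.

**Lemma 3.1.** *If there is a flow over time with horizon $T$, then $G$ has a feasible static flow of the same cost.*

*Proof.* We treat each commodity separately and omit its index. Set
$$x_{e_j}:=F_e\bigl((j+1)\sigma\bigr)-F_e(j\sigma).$$
Summed over the commodities, this is at most $\sigma u_e$. Since $\ell_e\sigma\le\tau_e$, we have $(N-\ell_e)\sigma\ge T-\tau_e$, and $F_e$ is constant from time $T-\tau_e$ on. Hence the copies of $e$ present in $G$ account for all flow on $e$, and the cost is preserved.

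The supply of $v$ plus the net inflow on transit arcs into $v_0,\dots,v_j$ is
$$h_{v,j}:=D_v^++\sum_{e\in\delta^-(v)}F_e\bigl((j+1)\sigma-\ell_e\sigma\bigr)-\sum_{e\in\delta^+(v)}F_e\bigl((j+1)\sigma\bigr).$$
Using $\ell_e\sigma\le\tau_e$ again, we get $h_{v,j}\ge I_v((j+1)\sigma)\ge0$. Moreover, $h_{v,N-1}=I_v(T)=D_v^-$. Thus sending $h_{v,j}$ along each holdover arc $(v_j,v_{j+1})$ completes $x$ to a feasible flow. $\square$

### 3.2 From Static Flows to Flows Over Time

A *route* of a commodity is a path in $G$ from one of its sources $s_0$ to one of its sinks $t_{N-1}$. A route is *direct* if its transit arcs, in order, are copies of the arcs of a simple path in $\mathcal N$. A direct route has fewer than $n$ transit arcs.

**Lemma 3.2.** *Let $x$ be a feasible flow in $G$, given as a sum of flows $x_P$ on direct routes $P$. Then $x$ yields a flow over time of the same cost with horizon $\rho^3T$. If no commodity uses a holdover arc at one of its intermediate nodes, this flow uses no intermediate storage.*

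*Proof.* Let $W:=nr$. Feed each route $P$ at the constant rate $x_P/(W\Delta)$ during $[0,W\Delta)$. The flow follows $P$ in $\mathcal N$. It takes the true time $\tau_e$ for a transit arc $e_j$, and it waits for time $\Delta$ at $v$ for a holdover arc $(v_j,v_{j+1})$. This moves $x_P$ units from the source of $P$ to its sink. Hence inventories are nonnegative, demands are met, and the claims on cost and storage hold.

A holdover arc advances one layer and takes time $\Delta$. A transit arc advances $\ell_e$ layers and takes time in $[\ell_e\Delta,(\ell_e+1)\Delta)$. Since $P$ has fewer than $n$ transit arcs, all flow on $P$ passes a node $v_j$ of $P$ during
$$\bigl[\,j\Delta,\ (j+n+W)\Delta\,\bigr). \tag{1}$$

Any given time $\theta$ lies in (1) for at most $n+W$ integers $j$. For each $j$, the routes through $e_j$ have total value at most $\sigma u_e$. The rate of flow into $e$ at time $\theta$ is therefore at most
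$$(n+W)\,\frac{\sigma u_e}{W\Delta}=\frac{\rho\,\sigma}{\Delta}\,u_e=u_e .$$
Finally, by (1), all flow arrives before time
$$(N+n+W)\Delta=\Bigl(1+\frac1{r^2}+\frac1r\Bigr)\rho\,T\le\rho^3T. \qquad\square$$

### 3.3 Minimum Cost Flows without Storage

In this section there is a single commodity. Let $G^\circ$ be $G$ without the holdover arcs of intermediate nodes.

**Lemma 3.3.** *Give all copies of each arc $e$ the same convex cost function $g_e:\mathbb R\to\mathbb R$, and let holdover arcs be free. If $G$ has a feasible flow, then some minimum cost flow in $G$ uses only arcs of $G^\circ$.*

*Proof.* The feasible flows form a compact set, since transit flows are bounded and determine the holdover flows. We may therefore assume that every $g_e$ is strictly convex. The general case follows by applying this case to $g_e(z)+\lambda z^2$ and taking a limit point of the resulting flows as $\lambda\downarrow0$.

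Let $x$ be optimal, with potentials $\pi$ as in (F3). For holdover arcs, (F3) says that
$$\pi(v_{j+1})\le\pi(v_j),\quad\text{with equality if $(v_j,v_{j+1})$ carries flow.} \tag{2}$$
For the copies of $e=(v,w)$, it says that
$$x_{e_j}=\varphi_e\bigl(\pi(w_{j+\ell_e})-\pi(v_j)\bigr), \tag{3}$$
where $\varphi_e(y)$ is the unique minimizer of $g_e(z)-yz$ on $[0,\sigma u_e]$. The function $\varphi_e$ does not depend on $j$. It is nondecreasing, because adding the minimality inequalities for $y$ and $y'$ gives $(y-y')(\varphi_e(y)-\varphi_e(y'))\ge0$.

Suppose that $v$ is an intermediate node and that $v_a,\dots,v_b$, with $a<b$, is a maximal path of flow-carrying holdover arcs. By maximality, the net inflow on transit arcs is positive at $v_a$ and negative at $v_b$. By (2), $\pi(v_a)=\pi(v_b)$. We compare the two nodes arc by arc, using (2) and (3).

- If a copy of $e=(v,w)$ leaves $v_b$, then one leaves $v_a$. As $\pi(w_{b+\ell_e})\le\pi(w_{a+\ell_e})$, the copy leaving $v_b$ carries at most as much flow as the one leaving $v_a$.
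- If a copy of $e=(w,v)$ enters $v_a$, then one enters $v_b$. As $\pi(w_{b-\ell_e})\le\pi(w_{a-\ell_e})$, the copy entering $v_b$ carries at least as much flow as the one entering $v_a$.

So the net inflow on transit arcs at $v_b$ is at least that at $v_a$, a contradiction. $\square$

The values of $N$, $\sigma$, and $\ell_e$ played no role here. The lemma thus also holds in the ordinary time-expanded network, which is the setting of [4, Theorem 4.4]. The algorithm below solves only linear problems.

### 3.4 The Approximation Scheme

The scheme is a binary search around the test in Figure 1.

> INPUT: an instance with budget $C$, a horizon $T>0$, and an integer $r\ge1$;
>
> OUTPUT: a solution with horizon $\rho^3T$, or failure;
>
> 1. *Several commodities:* compute a feasible flow $x$ in $G$ of cost at most $C$.
>    *One commodity:* compute a minimum cost flow $x$ in $G^\circ$ for the transit arc costs $c'_e:=c_e+1/(nN+1)$.
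> 2. Fail if there is no such $x$, or if its cost with respect to $c$ exceeds $C$.
> 3. Decompose each commodity of $x$ into routes and cycles, and delete the cycles. As long as a route leaves some $v_a$ by a transit arc and later reaches a copy $v_b$ of the same node, replace the part in between by the holdover arcs from $v_a$ to $v_b$.
> 4. Return the flow over time given by Lemma 3.2.

Figure 1: The procedure $\mathrm{Test}(T,r)$.

**Lemma 3.4.** *If a solution with horizon $T$ exists, then $\mathrm{Test}(T,r)$ succeeds. Whenever the test succeeds, it returns a solution with horizon $\rho^3T$. For one commodity, this solution uses no intermediate storage.*

*Proof.* Each operation in step 3 removes flow from transit arcs that project to a nonempty closed walk in $\mathcal N$, and it adds flow only to holdover arcs. It therefore preserves feasibility and does not increase the cost. Each replacement reduces the number of transit arcs on a route, and at the end all routes are direct. For several commodities, the claims now follow from Lemmas 3.1 and 3.2.

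Consider one commodity. By Lemma 3.3, the flow $x$ in step 1 exists whenever $G$ has a feasible flow, and it is $c'$-optimal in all of $G$. It is also $c$-optimal in $G$, by (F2). Indeed, a simple residual cycle of negative $c$-cost has $c$-cost at most $-1$ and at most $nN$ arcs, so its $c'$-cost would be negative too. With Lemma 3.1, this proves the first claim.

Every nonempty closed walk in $\mathcal N$ has positive $c'$-cost, so any operation in step 3 would give a feasible flow in $G$ of smaller $c'$-cost. Hence none takes place. The routes of $x$ are thus direct and lie in $G^\circ$, and Lemma 3.2 gives the other two claims. $\square$

We can now prove the theorem of Fleischer and Skutella. As in [4, Section 4.5], the bound $O(\log(1/\varepsilon))$ counts the computations made once $T^*$ is known within a constant factor.

**Theorem 3.5.** *Consider a feasible instance of the quickest transshipment problem with bounded cost, with linear costs and no negative cycles, and let $0<\varepsilon\le1/2$. After a polynomial time initialization independent of $\varepsilon$, a solution with horizon at most $(1+\varepsilon)T^*$ is obtained from $O(\log(1/\varepsilon))$ static flow computations in condensed time-expanded networks with $O(n^2/\varepsilon^2)$ nodes and $O(mn/\varepsilon^2)$ arcs.*

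*(a) For one commodity, these are min-cost flow computations in networks without holdover arcs at intermediate nodes, and the solution uses no intermediate storage.*

*(b) For several commodities, with storage allowed, they are multicommodity flow computations with bounded cost.*

*The total running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* By Lemma 3.4, a failed test at $T$ certifies $T\le T^*$.

*Crude bounds.* Some source must emit at least one unit of flow, so $T^*\ge1/\sum_eu_e$. For an upper bound, let $B$ be the total supply of all commodities. The total amounts that a solution sends through the arcs form a static flow in $\mathcal N$ which, capacities aside, meets the demands at cost at most $C$. Decompose it, delete the cycles, and send the amount on each path at a constant rate during $[0,B)$. The rates sum to $1$, so all capacities are respected. This gives a solution with horizon $B+\sum_e\tau_e$.

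*Initialization.* The crude bounds provide integers $p<q$, of absolute value polynomial in the input size, such that $2^p\le T^*$ and $\mathrm{Test}(2^q,1)$ succeeds. Binary search on the exponent maintains these two properties and ends with $q=p+1$. The number of tests is logarithmic in the input size, and each uses a network with $n^2$ nodes. Let $L:=2^p$. Then $L\le T^*$, and since $\rho^3=8$ for $r=1$, there is a solution with horizon $16L$.

*Main search.* Let $r:=\lceil8/\varepsilon\rceil$. Bisect $[L,16L]$, maintaining that the left endpoint is at most $T^*$ and that $\mathrm{Test}(\cdot,r)$ succeeds at the right endpoint. After $\lceil\log_2(15r)\rceil$ steps the interval has length at most $L/r$, so its right endpoint $T$ satisfies $T\le\rho T^*$. The test at $T$ returns a solution with horizon
$$\rho^3T\le\rho^4T^*\le\exp(\varepsilon/2)\,T^*\le(1+\varepsilon)T^*.$$
For one commodity, it uses no intermediate storage.

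Each test makes one static flow computation, in a network with $n^2r^2$ nodes and at most $(m+n)nr^2$ arcs, where $n\le2m$. This is a linear program whose data have polynomial length. Steps 3 and 4 take polynomial time by (F1), the output being the list of routes and their rates. $\square$

Lemmas 3.1 and 3.2 and step 3 never increase the cost of any individual commodity. Part (b) therefore also holds with a separate budget for each commodity, imposed in step 1.

### 3.5 Multicommodity Flows without Storage

The approximation result that initializes the search in [4] now follows. The conversion used in its proof is that of [4, Section 3.2].

**Corollary 3.6** ([4, Theorem 3.3]). *Under the assumptions of Theorem 3.5, for any number of commodities, a solution without intermediate storage and with horizon at most $(2+\varepsilon)T^*$ can be found in time polynomial in the input size and $1/\varepsilon$.*

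*Proof.* Take the direct routes produced by the test at the final value $T\le\rho T^*$. Send flow at rate $x_P/T$ during $[0,T)$ along the simple path underlying each route $P$, without waiting. Demands and cost are unchanged. The copies of $e$ carry at most $N\sigma u_e=Tu_e$ in total, so capacities are respected. Each path has transit time less than $(N+n)\Delta\le\rho^2T$. The horizon is thus at most
$$(\rho+\rho^3)T^*\le(1+\rho^4)T^*\le(2+\varepsilon)T^*. \qquad\square$$

Since $T^*$ refers to solutions with storage, the constant $2$ is best possible, as shown by Groß and Skutella [7].
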